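# Minimal Memory for Learning Periodic Linear-Quadratic Tasks under Hard Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that sees only $N$ steps of a task with a long period $P$ relies on stored data to approach the optimal periodic cost. We determine how much it must store. We consider uniformly controllable and stabilizable linear dynamics, polytopic constraints and strongly convex quadratic costs, with rational matrices switching among finitely many modes. The linear cost term is drawn independently at each step of the period from a regular density, and a vanishing disturbance acts on the plant. For long periods, the least memory with which any controller satisfies the constraints and comes within $\delta$ of the optimal expected average cost is $P(\frac12\kappa_N\log_2(1/\delta)+O(1))$ bits. The coefficient $\kappa_N$ is the mean dimension of an explicit subspace determined by the active constraints. One cycle of learning attains the bound, with no restriction on computation. If the state matrices are invertible and states and inputs are weighted and constrained separately, the memory per step stays bounded as $\delta\to0$ if and only if the optimal trajectory never touches a state constraint, whatever the horizon.

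## I. Introduction

A machine that repeats a task can make up for a short view of the future by remembering the past. Repetitive control does so with a delay line as long as the period [2], and periodic observers keep one disturbance estimate for each step of the period [3].

Learning Model Predictive Control (LMPC) applies this idea to constrained optimal control. Scianca, Rosolia and Borrelli [1] developed it for periodic tasks whose period is much longer than the horizon. Their controller stores every visited state, and it guarantees recursive feasibility and a non-increasing open-loop cost. For iterative linear-quadratic tasks, fixed points of LMPC are optimal under a constraint qualification [4]. These works show what can be done with the recorded history, but not how much of it is needed.

Related limits are known in other settings. The value of preview in unconstrained control is quantified in [5]. Data-rate theorems and rate-cost tradeoffs count the bits that cross a feedback link [6], [7]. Finite automata reading periodic sequences are studied in [8], and online algorithms given bits about the future in [9]. The closest framework is source coding with feedforward [10], [11], where a decoder combines a stored message with the source samples seen so far. Its general rate formula is a limit of optimization problems of growing dimension [12], and it does not address hard constraints on a controlled trajectory.

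In this work we find the memory needed by the best possible learning controller for a class of constrained linear-quadratic tasks. Under the assumptions of Section II, and for long periods, an average loss $\delta$ requires

$$\tfrac12\,\kappa_N\log_2(1/\delta)+O(1)\quad\text{bits per step of the period,}$$

and this amount suffices from the second cycle on. The coefficient $\kappa_N$ is obtained by linear algebra from the active constraints along the optimal trajectory. With $n$ states it satisfies $\sum_N\kappa_N\le n$ and $\kappa_N\le n/N$. Thus, where LMPC records $n$ numbers at every step, an average of at most $n/N$ numbers per step need growing precision. Under the additional conditions of Theorem 4, active state constraints make $\kappa_N$ positive for every horizon, while input saturation alone never does.

Several ingredients are borrowed. Stationary optimal programs come from stochastic turnpike theory [13]. Reading the coefficient of $\frac12\log(1/\delta)$ as a dimension follows [14], and storing a coset follows syndrome coding [15]. The count defining $\kappa_N$ was suggested by the formula for minimal rank completions of triangular matrices [16].

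## II. Problem definition

Let $z_t=(x_t,u_t)\in\mathbb R^n\times\mathbb R^d$ and $m=n+d$. Consider the system, constraints and stage cost

$$x_{t+1}=A_tx_t+B_tu_t+v_t,\qquad x_0=0,\tag{1}$$

$$z_t\in\mathcal Z_t=\{z:E_tz\le\mathbf 1\},\qquad h_t(z)=\tfrac12z^\top H_tz-w_t^\top z.\tag{2}$$

We call $\sigma_t=(A_t,B_t,E_t,H_t)$ the *mode* and $w_t\in\mathbb R^m$ the *price*, and we write $\theta_t=(\sigma_t,w_t)$. Up to a constant, $h_t$ is the cost of tracking the possibly infeasible reference $H_t^{-1}w_t$. A *trajectory* is a solution of the dynamics with $v=0$ and any initial state. It is *feasible* if it satisfies the constraints.

**Assumption 1.** There are finitely many modes. Their matrices are rational, $H_t\succeq\alpha I$ with $\alpha>0$, and $\mathcal Z_t$ is bounded. For some $r$, along every mode sequence, any two states can be joined in $r$ steps by an unconstrained trajectory. There are gains $K_t$, depending only on $\sigma_t$, for which the products of $A_t+B_tK_t$ decay exponentially, uniformly over mode sequences.

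The last two conditions hold for any constant controllable pair $(A,B)$.

**Assumption 2.** The process $(\sigma_t)_{t\in\mathbb Z}$ is stationary and mixing (for example constant). The prices are i.i.d. and independent of the modes. Their density $f$ is bounded and of bounded variation, and its support is compact and contains the origin. The task of period $P$ repeats $\theta_0,\dots,\theta_{P-1}$ forever. The disturbances $v_t$ are i.i.d., independent of the task, and uniform on $[-\bar v,\bar v]^n$, where $2^{-P}\le\bar v\le1/P$.

The benchmark is the periodic problem of [1],

$$J_P=\min\Big\{\frac1P\sum_{t=0}^{P-1}h_t(z_t):\ z\text{ is a feasible trajectory},\ x_P=x_0\Big\}.$$

A *controller with horizon $N\ge1$ and $b$ bits* is any sequence of measurable maps

$$(u_t,\mu_{t+1})=\pi_t(\mu_t,x_t,\theta_t,\dots,\theta_{t+N-1}),\qquad\mu_t\in\{1,\dots,2^b\},\tag{3}$$

with $\mu_0=1$ and task indices taken modulo $P$. The maps may depend on $P$ and on the law of the task. The controller is *safe* if the constraints hold almost surely at all times. Its *loss* is

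$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,h_t(z_t)-\mathbb E\,J_P.$$

Let $b_N(P,\delta)$ be the least $b$ for which a safe controller has loss at most $\delta$.

**Remark 1.** The horizon in (3) limits information, and computation is unrestricted. Whatever the controller knows about the realized task outside its window counts as memory, be it a safe set, a terminal cost or a copy of the task. The disturbance is there to prevent unlimited storage in the digits of $x_t$.

Logarithms are in base two. The letter $C$ denotes constants that depend only on $N$, the modes and the law of the task. We fix $\rho>0$ such that the closed ball of radius $\rho$ lies in the interior of every $\mathcal Z_t$.

## III. Controller Design

We first describe the optimal trajectory for long periods and the information about future prices that it contains. We then define the stored data and the control law.

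### A. Optimal trajectory for long periods

**Lemma 1 (Cut-off).** Let $z$ be a feasible trajectory on a finite interval or half-line $I$. There is a feasible trajectory $z^\circ$ on $\mathbb Z$, vanishing outside $I$, with

$$z^\circ_t=z_t+\beta_t(q_t-z_t),\qquad q_t\in\mathcal Z_t,\quad t\in I.$$

The weights $\beta_t\in[0,1]$ depend only on $I$, and $\sum_t\beta_t\le C$.

*Proof.* Let $I_{-1}=I$, and obtain $I_i$ from $I_{i-1}$ by removing $r$ points at each finite end. Let $z^i$ equal $z$ on $I_i$, vanish outside $I_{i-1}$, and use minimum-norm connections in between. Put $z^i=0$ if $I_i$ is empty. All these trajectories are bounded by a constant $c>\rho$.

Set $\gamma=1-\rho/c$ and $z^\circ=\sum_{i\ge0}(1-\gamma)\gamma^iz^i$. For $t\in I_{i-1}\setminus I_i$ the claimed formula holds with $\beta_t=\gamma^i$ and $q_t=(1-\gamma)z^i_t$, and $|q_t|\le\rho$. ∎

Let $S$ be the shift of the sequence $\theta=(\theta_t)_{t\in\mathbb Z}$. A random trajectory is *stationary* if $z_t=z_0(S^t\theta)$. The feasible stationary trajectories form a nonempty, bounded, closed, convex subset of $L^2$. Hence $\mathbb E\,h_0(z_0)$ has a unique minimizer $z^*$ among them, with value $J^*$.

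A time $t$ is *free* if no constraint is active at $z^*_t$. A *free run* consists of $r$ consecutive free times.

**Lemma 2 (Stationary optimum).**

(a) Let a random sequence $z$ satisfy the constraints and dynamics on $[0,L)$, with disturbances that are zero, or centered and independent of $\theta$. Then

$$\sum_{t<L}\mathbb E\,h_t(z_t)\ge LJ^*+\frac\alpha4\sum_{t<L}\mathbb E|z_t-z_t^*|^2-C.\tag{4}$$

Moreover, $|\mathbb E J_P-J^*|\le C/P$.

(b) Almost surely, $\sum_ty_t^\top(H_tz_t^*-w_t)\ge0$ for every finitely supported rational trajectory $y$ with $z^*+y$ feasible.

(c) Free intervals of every length have positive probability. A given interval of length $\ell$ contains no free run with probability at most $C2^{-\ell/C}$.

*Proof.* If a trajectory $y(\theta)$ satisfies $\sum_s\|y_s\|_\infty<\infty$, then $\bar y_t=\sum_sy_s(S^{t-s}\theta)$ is a stationary trajectory.

For (a), the sequence $\mathbb E[(z+z^*)/2\mid\theta]$ is a feasible trajectory on $[0,L)$. Let $y$ be its cut-off. Then $\bar y/L$ is feasible by convexity. Jensen's inequality and Lemma 1 give

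$$LJ^*\le\sum_{t<L}\mathbb E\,h_t(y_t)\le\sum_{t<L}\mathbb E\,h_t\Big(\frac{z_t+z^*_t}2\Big)+C.$$

The midpoint cost is at most $\frac12h_t(z_t)+\frac12h_t(z_t^*)-\frac\alpha8|z_t-z_t^*|^2$, which proves (4). Applying (4) to the periodic optimum bounds $\mathbb EJ_P$ from below. The cut-off of $z^*$ on $[0,P)$ is periodic and gives the upper bound.

Next, let $y(\theta)$ be a trajectory of the form $y_t=\beta_t(q_t-z_t^*)$, with $q_t\in\mathcal Z_t$ and deterministic summable weights $\beta_t\ge0$. Then $z^*+\bar y/\sum_t\beta_t$ is feasible. Optimality and stationarity give $\mathbb E\sum_ty_t^\top(H_tz^*_t-w_t)\ge0$. Since $y$ may be multiplied by the indicator of any event,

$$\sum_ty_t^\top(H_tz^*_t-w_t)\ge0\quad\text{almost surely.}\tag{5}$$

There are countably many finitely supported rational sequences, so (b) follows.

For (c), let $I$ be a finite interval. Cut off $z^*$ on the two half-lines outside $I$, and apply (5) to the sum of the two cut-offs minus $z^*$. This gives

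$$\alpha\sum_{t\in I}|z_t^*|^2\le C+C\sum_{t\in I}|w_t|.$$

Fix a length $l$. If $I$ is long enough and all prices on $I$ are small enough, some subinterval of length $l$ has $|z_t^*|\le\rho$ throughout and is therefore free. This condition on the prices has positive probability, and it holds independently on disjoint intervals. ∎

By (a), the periodic optimum converges to $z^*$ in time-averaged mean square as $P\to\infty$.

### B. Committed directions

The *pattern* at time $t$ consists of the mode and the set of rows of $E_t$ that are active at $z_t^*$. A trajectory $y$ is *tangent* if each $y_t$ is annihilated by these rows. Let $\mathcal V$ be the space of finitely supported tangent trajectories on $\mathbb Z$. Subscripts restrict the support, as in $\mathcal V_{\le s}$. Write

$$\langle y,\zeta\rangle=\sum_ty_t^\top H_t\zeta_t,$$

and let $\perp$ refer to this product. The space $\mathcal V$ is spanned by rational elements, and small multiples of these, of either sign, are feasible perturbations. Lemma 2(b) therefore gives

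$$\langle y,z^*\rangle=\sum_ty_t^\top w_t\qquad\forall y\in\mathcal V.\tag{6}$$

Define the *committed directions* at time $s$ and their mean dimension by

$$\mathcal G_s=\{y_s:\ y\in\mathcal V_{\le s},\ y\perp\mathcal V_{>s-N}\},\qquad k_s=\dim\mathcal G_s,\qquad\kappa_N=\mathbb E\,k_0.\tag{7}$$

For $y$ as in (7) and a fixed pattern, the left side of (6) depends only on decisions up to time $s-N$. These decisions are made before $w_s$ becomes visible, yet together with earlier prices they determine $k_s$ components of $w_s$. A change in the other $m-k_s$ components can be offset by later prices without affecting those decisions. The next lemma makes both statements precise.

Let $W_s$ be the shortest interval containing a free run within $(-\infty,s-N]$ and a free run within $(s,\infty)$. Its length $\ell_s$ has an exponential tail by Lemma 2(c).

**Lemma 3 (Local structure).** There is a polynomial $\psi$ such that the pattern on $W_s$ determines $k_s$ and the following objects.

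(a) A $k_s\times m$ matrix $G$ with orthonormal rows and an affine map $\Phi$, whose linear part has norm at most $2^{\psi(\ell_s)}$, such that

$$Gw_s=\Phi\big((z_t^*)_{t\in W_s,\,t\le s-N},\ (w_t)_{t\in W_s,\,t<s}\big).$$

(b) For $i=1,\dots,m-k_s$, an integer sequence $g^{s,i}$ supported in $W_s\cap[s,\infty)$ and a trajectory $y^{s,i}\in\mathcal V_{>s-N}$ supported in $W_s$. The vectors $g^{s,i}_s$ are linearly independent, $\|g^{s,i}\|_2\le2^{\psi(\ell_s)}$, and

$$\langle y^{s,i},\zeta\rangle=\sum_t(g^{s,i}_t)^\top\zeta_t\tag{8}$$

for every tangent trajectory $\zeta$ on $W_s$.

*Proof.* Let $\mathcal T$ be the space of tangent trajectories on $W_s$, with arbitrary end states. Let $X$ and $Y$ consist of the elements of $\mathcal V_{\le s}$ and $\mathcal V_{>s-N}$, respectively, that are supported in $W_s$.

Using the left free run, a tangent trajectory can be made to start from zero without changing it after time $s-N$. Using the right free run, it can be made to end at zero without changing it up to time $s$. Hence

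$$\mathcal G_s=\{y_s:y\in X,\ y\perp Y\},$$

which depends only on the pattern on $W_s$.

For (a), take $y\in X$ with $y\perp Y$. If $\zeta\in\mathcal T$ vanishes up to time $s-N$, it agrees up to time $s$ with an element of $Y$, so $\langle y,\zeta\rangle=0$. Thus $\langle y,\zeta\rangle$ is a linear function of $(\zeta_t)_{t\le s-N}$ on $\mathcal T$. The restriction of $z^*$ to $W_s$ lies in a translate of $\mathcal T$ fixed by the pattern. So (6) expresses $y_s^\top w_s$ as an affine function of the stated variables. Do this for a basis of $\mathcal G_s$ and orthonormalize.

For (b), let $g\in\mathbb Q^m$ be orthogonal to $\mathcal G_s$ in the Euclidean product. The functional $y\mapsto g^\top y_s$ on $X$ vanishes whenever $y\perp Y$. By finite-dimensional duality it equals $\langle y',\cdot\rangle$ for some $y'\in Y$.

Consider $F(\zeta)=\langle y',\zeta\rangle-g^\top\zeta_s$ on $\mathcal T$. If $\zeta$ vanishes after time $s$, it agrees after time $s-N$ with an element of $X$, so $F(\zeta)=0$. Hence $F(\zeta)=\sum_{t>s}g_t^\top\zeta_t$ for suitable vectors $g_t$. Put $g_s=g$, clear denominators, and repeat for a basis of the orthogonal complement of $\mathcal G_s$.

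These constructions use a bounded number of rational linear systems of order $O(\ell_s)$. A solvable rational system has a solution and a kernel basis whose bit sizes are polynomial in its own [17, Ch. 3]. Orthonormalization preserves bounds of this form, because a nonsingular integer Gram matrix has determinant at least one. This gives $\psi$. ∎

### C. Stored data

Fix a small $\delta>0$, put $\eta=\sqrt\delta$, and divide the period into blocks of a large length $L$. We describe the block $[0,L)$. The controller rounds the prices, plans for the rounded task, and keeps a short record of the plan.

Let $j_t\in\mathbb Z^m$ be the index of the cell $\eta(j_t+[0,1)^m)$ that contains $w_t$. The rounding uses the following random *design*. It is drawn independently of the task and independently for each block, and it will later be fixed.

- For each $t$ in the block, draw $o_t$ uniformly from $[0,1)^m$.
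- For each cell $j$ of positive probability, draw a point $\varphi_t(j)$ with the conditional law of $w_t$ in that cell, maximally coupled with $\eta(j+o_t)$.
- For each possible string of modes on the block, draw a continuation of the task outside the block from its conditional law.

Let $\tilde\theta$ have the true modes and the prices $\tilde w_t=\varphi_t(j_t)$ on the block, and the drawn continuation elsewhere. Then $\tilde\theta$ has the same law as $\theta$, and $|\tilde w_t-w_t|\le\sqrt m\,\eta$.

Call $t$ *exceptional* if $\tilde w_t\ne\eta(j_t+o_t)$. This has probability $\frac12\|f-f_\eta\|_1$, where $f_\eta$ is the cellwise average of $f$. The Poincaré inequality for functions of bounded variation bounds it by $C\eta$.

Put $\tilde z=z^*(\tilde\theta)$, and let the *plan* $z^\circ$ be its cut-off on the block. The plan is feasible for the true task, since the modes on the block are unchanged.

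Apply Lemma 3 to the pattern of $\tilde z$, and call $s$ *inner* if $W_s\subset[0,L)$. Let $\Lambda\subset\mathbb Z^{mL}$ be the group generated by the $g^{s,i}$ with $s$ inner. These generators are linearly independent, because in a nontrivial combination the earliest $s$ that occurs gives a nonzero entry at time $s$.

The *record* of the block contains:

1. the pattern of $\tilde z$ on the block;
2. the exceptional times and the indices $j_t$ at those times;
3. $\tilde z_t$ at the non-inner times and $z^\circ_t$ at the times with $\beta_t>\delta$, to accuracy $\delta$;
4. the coset $j+\Lambda$ of $j=(j_0,\dots,j_{L-1})$.

Each field has a length determined by the preceding ones, so records can be concatenated.

### D. Control law

The controller buffers the modes and cell indices of the current block. During the first cycle it writes the record of each completed block into a table of fixed size. If a record does not fit, it and all later records are discarded.

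We set $z^\circ=\hat z=0$ during the first cycle, on blocks without a record, and on the fewer than $L$ steps left over at the end of the period. The plans then join into one feasible trajectory, since their states vanish at block boundaries.

At any other time $t$, the controller selects a string of modes and cell indices that has positive probability, has the stored record, and agrees with the observed indices at block times before $t+N$. Let $\hat z_t=(\hat x_t,\hat u_t)$ be the value at time $t$ of the plan for that string. The input is

$$u_t=(1-\lambda)\hat u_t+K_t\big(x_t-(1-\lambda)\hat x_t\big),\tag{9}$$

where $\lambda\in[0,1]$ is chosen below.

## IV. Properties

We show that (9) is safe and nearly optimal, and then that no controller can use essentially less memory.

### A. Constraint satisfaction

**Theorem 1 (Safety).** Let Assumptions 1–2 hold, let $\delta$ be small enough, and let $P\ge1/\delta$. There is $\lambda\le C\delta$ such that, for almost every design, the controller (9) is safe and $|z_t-z^\circ_t|\le C\delta$ for all $t$.

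*Proof.* A block has finitely many strings of positive probability. For almost every design, all of them give feasible trajectories $\tilde z$ satisfying (6).

Take two strings with the same record whose indices $j,j'$ agree at block times before $t+N$. We claim that $|\tilde z_t-\tilde z'_t|\le C\delta$. For non-inner $t$ this follows from item 3, so let $t$ be inner.

By item 4, $j-j'=\sum c_{s,i}g^{s,i}$. The earliest $s$ with a nonzero coefficient has $j_s\ne j'_s$, so only times $s\ge t+N$ occur. Therefore

$$y=\eta\sum c_{s,i}y^{s,i}$$

vanishes at time $t$. By item 2, $\tilde w-\tilde w'=\eta(j-j')$ on the block. By item 1, $\zeta=\tilde z-\tilde z'-y$ is a tangent trajectory on the block. Equations (6) and (8) show that $\zeta$ is orthogonal to every element of $\mathcal V$ supported in the block.

Let $I$ extend from the start of the first free run in the block to the end of the last. These runs are disjoint, $I$ contains $W_s$ for every inner $s$, and the first and last times of $I$ are not inner. The two end states of $y$ on $I$ are zero, so by item 3 those of $\zeta$ have norm at most $C\delta$.

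There is thus a trajectory $\chi$ on $I$, supported on the two runs, with the same end states as $\zeta$ and with $\|\chi\|_2\le C\delta$. The sequence $\zeta|_I-\chi$, extended by zero, belongs to $\mathcal V$. Hence

$$\alpha\|\zeta|_I\|_2^2\le\langle\zeta|_I,\zeta|_I\rangle=\langle\zeta|_I,\chi\rangle\le C\delta\|\zeta|_I\|_2.$$

Since $y_t=0$, the claim follows.

At each time, either $z_t^\circ$ is stored or $|z_t^\circ-\tilde z_t|\le C\delta$. Consequently $|\hat z_t-z_t^\circ|\le C\delta$. The error $x_t-(1-\lambda)x_t^\circ$ starts at zero and evolves under $A_t+B_tK_t$, with forcing of norm at most $C(\delta+\bar v)$. So

$$|z_t-(1-\lambda)z_t^\circ|\le C_1\delta,$$

with $C_1$ independent of $\lambda$. Choose $\lambda=C_1\delta/\rho$. Then $z_t$ is a convex combination of $z^\circ_t$ and a point of the ball of radius $\rho$, so it lies in $\mathcal Z_t$. ∎

### B. Performance after one cycle

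**Theorem 2 (Cost and memory of the controller).** Let Assumptions 1–2 hold and let $\delta$ be small enough. For all sufficiently large $P$, the block length, table size and designs can be fixed so that (9) is safe, uses at most

$$P\big(\tfrac12\kappa_N\log(1/\delta)+C\big)$$

bits, and has expected average cost at most $\mathbb EJ_P+C\delta$ in every cycle after the first.

*Proof.* Until the last step, expectations include the designs.

*Cost.* Let $\tilde h_t$ be the stage cost with price $\tilde w_t$, and take sums over one block. We have $\mathbb E\,\tilde h_t(\tilde z_t)=\mathbb E\,h_t(z^*_t)=J^*$. Therefore

$$\Big(\sum\mathbb E\,h_t(\tilde z_t)-LJ^*\Big)+\Big(\sum\mathbb E\,\tilde h_t(z^*_t)-LJ^*\Big)=\sum\mathbb E\,(\tilde w_t-w_t)^\top(\tilde z_t-z_t^*).$$

By (4) for the task $\tilde\theta$, the second bracket is at least $\frac\alpha4\sum\mathbb E|\tilde z_t-z_t^*|^2-C$. By Young's inequality, the right side is at most $\frac\alpha4\sum\mathbb E|\tilde z_t-z_t^*|^2+mL\eta^2/\alpha$. With Lemma 1 this gives

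$$\sum\mathbb E\,h_t(z^\circ_t)\le L(J^*+C\delta)+C.\tag{10}$$

*Number of cosets.* The codimension of the span of $\Lambda$ is

$$\bar k=\sum_{s\text{ inner}}k_s+m\cdot\#\{\text{non-inner times}\}.$$

By the exponential tail of $\ell_s$, the expected number of non-inner times is at most $C$. Hence $\mathbb E\bar k\le L\kappa_N+C$.

All possible unit cubes $j+[0,1)^{mL}$ lie in a cube $\mathcal Q$ of side $C/\eta$. Unit cubes from different cosets have disjoint images in $\mathbb R^{mL}/\Lambda$, each of volume one. These images lie over the Euclidean projection of $\mathcal Q$ onto the orthogonal complement of $\Lambda$. The fibers have volume at most $\prod\|g^{s,i}\|_2$ by Hadamard's inequality.

The projection is a sum of $mL$ segments of length at most $C/\eta$. Its volume is the sum of the volumes of the parallelepipeds spanned by $\bar k$ of these segments. The number of possible cosets is therefore at most

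$$2^{mL}(C/\eta)^{\bar k}\prod_{s,i}\|g^{s,i}\|_2.$$

Since $\mathbb E\psi(\ell_s)\le C$, item 4 has expected length at most $(L\kappa_N+C)\log(1/\eta)+CL$.

*Total memory.* Items 1–3 have expected length at most

$$CL+CL\eta\log(C/\eta)+C\delta^{-1}\log(C/\delta).$$

Fix $L\ge\delta^{-2}$. A record then has expected length at most $L(\kappa_N\log(1/\eta)+C)$. Give the table one more bit per step than this rate.

The record lengths form a stationary ergodic sequence, so the probability of an overflow tends to zero as $P\to\infty$. The buffer and a counter take $o(P)$ bits. Stage costs are bounded, so overflow and the leftover steps add $o(1)$ to the average cost of the plan.

By (10), the expected average cost of the plan is at most $J^*+C\delta$ for large $P$. Some choice of designs outside the null set of Theorem 1 does at least as well, and we fix it. Theorem 1 and Lemma 2(a) complete the proof. ∎

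### C. Minimal memory

The following theorem is the main result.

**Theorem 3 (Memory law).** Let Assumptions 1–2 hold and let $N\ge1$. There is a constant $C$ such that, for every $\delta\in(0,\frac12]$ and all $P$ sufficiently large depending on $\delta$,

$$\Big|\frac{b_N(P,\delta)}P-\frac{\kappa_N}2\log\frac1\delta\Big|\le C.$$

The lower bound holds for every $P\ge1/\delta$.

*Proof.* The upper bound is Theorem 2 with $\delta$ replaced by $\delta/C$.

For the lower bound, consider any safe controller with $b$ bits and loss at most $\delta$. Some cycle has expected average cost at most $\mathbb EJ_P+2\delta$. Relabel its times as $0,\dots,P-1$. By Lemma 2(a),

$$\sum_{t<P}\mathbb E|z_t-z_t^*|^2\le CP\delta.\tag{11}$$

We compare the information available to the controller with the information that (11) requires.

*Available information.* Let $M=(\mu,x)$ be the memory and the state at the start of the cycle, and let $w=(w_0,\dots,w_{P-1})$. In the first cycle $M$ is constant. In any later cycle $x$ is bounded and contains an additive disturbance that is independent of $\mu$, $w$ and the rest of $x$. Hence the mutual information satisfies

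$$I(M;w)\le b+n\log(C/\bar v)\le b+CP.$$

The disturbances $v$ during the cycle are independent of $(M,w)$. The pattern $\mathcal A$ of $z^*$ on $[0,P)$ takes at most $2^{CP}$ values. Let $\mathcal F_s$ be generated by $M,v,\mathcal A,w_0,\dots,w_{s-1}$. Independence of the prices and the chain rule give

$$\sum_{s<P}I(w_s;\mathcal F_s)=I(M,v,\mathcal A;w)\le b+CP.\tag{12}$$

*Required information.* The event $\Omega_s=\{W_s\subset[0,P)\}$ is determined by $\mathcal A$. On it, so are the objects of Lemma 3. By (3), the actual $z_t$ is $\mathcal F_s$-measurable for $0\le t\le s-N$.

On $\Omega_s$, substitute $z$ for $z^*$ in Lemma 3(a). This gives an $\mathcal F_s$-measurable vector $\hat g_s$ with

$$|Gw_s-\hat g_s|\le2^{\psi(\ell_s)+\ell_s}\varepsilon_s,\qquad\varepsilon_s^2=\sum_{t<P}2^{-|t-s|}|z_t-z_t^*|^2.$$

By (11), $\sum_s\mathbb E\varepsilon_s^2\le CP\delta$.

Complete $G$ to an orthogonal matrix with additional rows $G_\perp$, and let $r_0$ be the radius of a centered ball containing the support of $f$. With $\eta=\sqrt\delta$, define on $\Omega_s$ the probability density

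$$\hat f_s(\omega)=c_{k_s}\,\eta^{-k_s}\Big(1+\frac{|G\omega-\hat g_s|}\eta\Big)^{-m-1}\mathbf 1\{|G_\perp\omega|\le r_0\}.$$

The normalizing constants $c_0,\dots,c_m$ do not depend on $\eta$. Outside $\Omega_s$, let $\hat f_s$ be uniform on the ball of radius $r_0$.

The density $\hat f_s$ is $\mathcal F_s$-measurable, so nonnegativity of relative entropy gives

$$I(w_s;\mathcal F_s)\ge\mathbb E\log\frac{\hat f_s(w_s)}{f(w_s)}.$$

We now use boundedness of $f$, the exponential tail of $\ell_s$, and the inequality $\log(1+2^ax)\le a+1+x^2$ for $a,x\ge0$. They give

$$I(w_s;\mathcal F_s)\ge\mathbb E[k_s\mathbf 1_{\Omega_s}]\log\frac1\eta-C\Big(1+\frac{\mathbb E\varepsilon_s^2}\delta\Big).$$

The tail bound also gives $\sum_s\mathbb E[k_s\mathbf 1_{\Omega_s}]\ge P\kappa_N-C$. Summing over $s$ and using (12),

$$b\ge(P\kappa_N-C)\log(1/\eta)-CP.$$

Since $\log(1/\eta)\le P$, the lower bound follows. ∎

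### D. Effect of the horizon and of the constraints

**Theorem 4 (Horizon and state constraints).** Let Assumptions 1–2 hold.

(a) The sequence $\kappa_N$ is non-increasing and $\sum_{N\ge1}\kappa_N\le n$. In particular, $\kappa_N\le n/N$.

(b) Suppose also that every $A_t$ is invertible, $H_t=\operatorname{diag}(Q_t,R_t)$, and each constraint involves only the state or only the input. Let $n_t$ be the number of state constraints active at $z_t^*$. Then $\kappa_N\le\mathbb En_0$. If $\mathbb En_0>0$, then $\kappa_N>0$ for every $N$.

*Proof.* Write $y_t=(\xi_t,\nu_t)$ for the state and input of a tangent trajectory.

(a) Increasing $N$ adds orthogonality conditions in (7), which gives monotonicity. Let $\mathcal Y$ be the space of restrictions to $t\ge1$ of those $y\in\mathcal V$ with $y\perp\mathcal V_{>0}$. By stationarity,

$$\kappa_N=\mathbb E\dim\{y_N:\ y\in\mathcal Y,\ y_t=0\text{ for }t>N\}.$$

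These dimensions sum over $N$ to $\dim\mathcal Y$. An element of $\mathcal Y$ with $\xi_1=0$ lies in $\mathcal V_{>0}$, so it is orthogonal to itself and vanishes. Thus $\dim\mathcal Y\le n$.

(b) Let $\mathcal N_t$ be the space of inputs tangent to the active input constraints at time $t$. Let $\mathcal C_t$ be the space of initial states of tangent trajectories on $[t,\infty)$ that eventually vanish.

If $(\xi,\nu)\in\mathcal G_s$, then $A_s\xi+B_s\nu=0$, so $\nu\in\mathcal N_s$ determines $\xi$. Any $\nu'\in\mathcal N_s$ with $B_s\nu'\in\mathcal C_{s+1}$ gives an element of $\mathcal V_{\ge s}$ starting with $(0,\nu')$, and so $\nu^\top R_s\nu'=0$. Hence

$$k_s\le\dim(\mathcal C_{s+1}+B_s\mathcal N_s)-\dim\mathcal C_{s+1}.$$

The space $\mathcal C_s$ is obtained from $A_s^{-1}(\mathcal C_{s+1}+B_s\mathcal N_s)$ by imposing $n_s$ linear equations. Therefore $k_s\le n_s+\dim\mathcal C_s-\dim\mathcal C_{s+1}$. Taking expectations gives $\kappa_N\le\mathbb En_0$.

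Now let $\mathbb En_0>0$. With positive probability the interval $[-r,N+r)$ is free. By ergodicity there is then almost surely a first time $\tau\ge N+r$ at which a state constraint is active. Let $a\ne0$ be its normal. Starting from $\xi_\tau=0$ and $p_\tau=a$, define for $t=\tau-1,\dots,0$

$$\nu_t=\arg\min_{\nu\in\mathcal N_t}\big(\tfrac12\nu^\top R_t\nu+p_{t+1}^\top B_t\nu\big),$$

$$\xi_t=A_t^{-1}(\xi_{t+1}-B_t\nu_t),\qquad p_t=Q_t\xi_t+A_t^\top p_{t+1}.$$

Steer from zero to $\xi_0$ during $[-r,0)$, and set $y_t=0$ outside $[-r,\tau)$. Then $y\in\mathcal V$. For $y'\in\mathcal V_{\ge0}$ the product telescopes:

$$\langle y,y'\rangle=\sum_{t=0}^{\tau-1}\big(p_t^\top\xi'_t-p_{t+1}^\top\xi'_{t+1}\big)=p_0^\top\xi'_0-a^\top\xi'_\tau=0.$$

Suppose that $y$ vanished on $[N,\tau)$. Then $p_t=A_t^\top p_{t+1}\ne0$ there, while $B_t^\top p_{t+1}=0$ on $[N,N+r)$. This contradicts controllability in $r$ steps. So the last time $s$ with $y_s\ne0$ satisfies $s\ge N$, and (7) gives $k_s\ge1$. By stationarity, $\kappa_N>0$. ∎

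Theorems 3 and 4 together give the following dichotomy.

**Corollary 1 (Bounded memory per step).** Under the conditions of Theorem 4(b), fix any $N\ge1$. The quantity $\limsup_{P\to\infty}b_N(P,\delta)/P$ stays bounded as $\delta\to0$ if and only if, almost surely, no state constraint is active along $z^*$. Otherwise it grows in proportion to $\log(1/\delta)$.

## V. Examples

We evaluate the coefficient exactly on two scalar systems with $H=I$.

### A. System with input saturation

Let $x_{t+1}=\frac12x_t+u_t$, with $|u_t|\le1$ and $|x_t|\le3$. Every feasible trajectory on $\mathbb Z$ has $|x_t|\le2$, so $\kappa_N=0$. A bounded number of bits per step achieves any positive loss, however often the input saturates.

### B. Integrator with a state constraint

Let $x_{t+1}=x_t+u_t$, with $|x_t|\le1$ and $|u_t|\le3$. The input constraint is never active. Call $t$ a *contact* if $|x_t^*|=1$.

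An element of $\mathcal V$ is given by a finitely supported sequence $\xi$ that vanishes at contacts. The conditions in (7) say that $\xi_t=0$ for $t>s$, and that

$$3\xi_t=\xi_{t-1}+\xi_{t+1}\qquad\text{at every non-contact }t\ge s-N+2.$$

If $\xi_s\ne0$, then $s+1$ must be a contact. The recursion makes $|\xi_t|$ increase backward in time, so none of $s-N+1,\dots,s$ is a contact. Conversely, such a pattern admits a solution with $\xi_s\ne0$. Thus $\kappa_N$ is the frequency of contacts preceded by at least $N$ free steps.

For an explicit case, write $w_t=(w_t^x,w_t^u)$ with independent components. Let $w_t^u$ be uniform on $[-0.1,0.1]$. Let $w_t^x$ be uniform on $[6,7]$ with probability $p\in(0,1)$, and uniform on $[-0.1,0.1]$ otherwise. The derivative of the cost with respect to $x_t$ is

$$3x_t-x_{t-1}-x_{t+1}-w_t^x-w^u_{t-1}+w_t^u.$$

For a large price it is always negative. For a small price it is positive at $x_t=1$ and negative at $x_t=-1$. By Lemma 2(b), the contacts are exactly the times with a large price. Hence, for long periods,

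$$\frac{b_N(P,\delta)}P=\frac{p(1-p)^N}2\log\frac1\delta+O(1).$$

With $n$ independent copies and $p=1/(N+1)$, we get $\kappa_N\ge n/(e(N+1))$. The bound $n/N$ is therefore sharp up to an absolute constant.

## VI. Conclusions

For constrained periodic linear-quadratic tasks satisfying Assumptions 1–2, we determined the minimal memory of a learning controller up to a bounded number of bits per step. The part that grows with the required accuracy is counted by the committed directions (7), and a controller that stores the active constraints and one coset per block attains the bound after a single cycle. The result does not give an efficient implementation. Nonlinear dynamics, correlated prices and constraints that vary over a continuum remain open.

## References

[1] N. Scianca, U. Rosolia, and F. Borrelli, "Learning model predictive control for periodic repetitive tasks," arXiv:1911.07535, 2019.

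[2] S. Hara, Y. Yamamoto, T. Omata, and M. Nakano, "Repetitive control system: A new type servo system for periodic exogenous signals," *IEEE Trans. Automatic Control*, vol. 33, 1988.

[3] L. Pabon, J. Köhler, J. I. Alora, P. B. Eberhard, A. Carron, M. N. Zeilinger, and M. Pavone, "Perfecting periodic trajectory tracking: Model predictive control with a periodic observer (Π-MPC)," arXiv:2404.01550, 2024.

[4] U. Rosolia, Y. Lian, E. T. Maddalena, G. Ferrari-Trecate, and C. N. Jones, "On the optimality and convergence properties of the iterative learning model predictive controller," *IEEE Trans. Automatic Control*, vol. 68, pp. 556–563, 2023.

[5] C. Yu, G. Shi, S.-J. Chung, Y. Yue, and A. Wierman, "The power of predictions in online control," arXiv:2006.07569, 2020.

[6] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control and Optimization*, vol. 43, 2004.

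[7] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," *IEEE Trans. Automatic Control*, vol. 64, 2019.

[8] R. Peretz, "Learning cycle length through finite automata," *Mathematics of Operations Research*, vol. 38, 2013.

[9] Y. Emek, P. Fraigniaud, A. Korman, and A. Rosén, "Online computation with advice," *Theoretical Computer Science*, vol. 412, 2011.

[10] T. Weissman and N. Merhav, "On competitive prediction and its relation to rate-distortion theory," *IEEE Trans. Information Theory*, vol. 49, 2003.

[11] R. Venkataramanan and S. S. Pradhan, "Source coding with feed-forward: Rate-distortion theorems and error exponents for a general source," *IEEE Trans. Information Theory*, vol. 53, 2007.

[12] I. Naiss and H. Permuter, "Computable bounds for rate distortion with feed-forward for stationary and ergodic sources," arXiv:1106.0895, 2011.

[13] V. I. Arkin and I. V. Evstigneev, *Stochastic Models of Control and Economic Dynamics*. Academic Press, 1987.

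[14] T. Kawabata and A. Dembo, "The rate-distortion dimension of sets and measures," *IEEE Trans. Information Theory*, vol. 40, 1994.

[15] A. D. Wyner, "Recent results in the Shannon theory," *IEEE Trans. Information Theory*, vol. 20, 1974.

[16] H. J. Woerdeman, "Minimal rank completions for block matrices," *Linear Algebra and its Applications*, vol. 121, 1989.

[17] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.
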